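# Lower and Upper Bounded Clusterings with Little or No Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clustering in which every open facility must serve a number of clients between its lower bound and its upper bound. Gupta, Grover and Dabas showed that, if one of the two bounds is uniform, an algorithm that violates the upper bounds by a factor $\beta$ can be made to respect the lower bounds as well, with violation $\beta+1$. We reduce this to $(1+\epsilon)\beta$ for $k$-median, $k$-facility location and facility location, and to $\beta$ for $k$-supplier and $k$-center. The first three problems thus have constant factor approximations with violation $1+\epsilon$. The last two have constant factor approximations with no violation, which answers a question of Gupta, Grover and Dabas. For $k$-supplier and $k$-center we also obtain violation $1+\epsilon$ when both bounds are arbitrary. The lower bounds and the limit $k$ are always respected exactly.

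**Keywords:** $k$-Median, Facility Location, $k$-Supplier, $k$-Center, Two-sided Bounds, Approximation.

## 1 Introduction

A clustering problem asks us to open some facilities in a metric space and assign every client to one of them. In $k$-Median (kM), at most $k$ facilities are opened and the total assignment distance is minimised. Facility Location (FL) has opening costs in place of the limit $k$, and $k$-Facility Location (kFL) has both. In $k$-Supplier (kS), and its special case $k$-Center (kC), the largest assignment distance is minimised.

Applications often restrict the size of a cluster from both sides. Anonymity or profitability requires an open facility $i$ to serve at least $L_i$ clients, while its capacity allows at most $U_i$. The prefixes L, U and LU indicate which bounds are present.

Gupta, Grover and Dabas [9] gave a framework that combines a lower bounded solution with an upper bounded one. It applies when one of the bounds is uniform, and it raises the violation of the upper bounds from $\beta$ to $\beta+1$. Clusters may therefore be twice as large as allowed. Their violation drops to $\beta+\epsilon$ under the further assumption that $U_i\ge 2L_i$ for all $i$.

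We remove this loss, entirely or up to $\epsilon$, without assuming any gap between the bounds. Call the bounds *compatible* if $\max_i L_i\le\min_i U_i$. This holds whenever one of them is uniform. As in [4], *violation* $\beta$ means that facility $i$ serves at most $\lceil\beta U_i\rceil$ clients. All our solutions satisfy the lower bounds and open at most $k$ facilities.

**Theorem 1.** *Suppose UkM has an $\alpha$-approximation with violation $\beta$. Then, for every $\epsilon\in(0,1)$, LUkM, LUkFL and LUFL with compatible bounds have a polynomial time $\alpha\cdot\mathrm{poly}(1/\epsilon)$-approximation with violation $(1+\epsilon)\beta$.*

**Theorem 2.** *Suppose UkS has an $\alpha$-approximation with violation $\beta$. Then LUkS and LUkC with compatible bounds have a polynomial time $(16\alpha+39)$-approximation with the same violation $\beta$.*

For arbitrary upper bounds, UkM has an $O(1/\epsilon^5)$-approximation with violation $1+\epsilon$ for every fixed $\epsilon$ [5]. It also has an $O(1/\epsilon^6)$-approximation with that violation in time polynomial in the input size and $1/\epsilon$ [4]. UkS has an $11$-approximation without violation [2]. This gives the following.

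**Corollary 1.** *With compatible bounds, LUkM, LUkFL and LUFL have $\mathrm{poly}(1/\epsilon)$-approximations with violation $1+\epsilon$, and LUkS and LUkC have $215$-approximations without violation.*

A true constant factor approximation for LUkS and LUkC with general lower bounds and uniform upper bounds was posed as an open problem in [9]. Corollary 1 settles it. Theorem 1 needs only a $k$-median algorithm, even when there are opening costs. It therefore also covers UkFL with general capacities and opening costs, for which [9] notes that no result was known.

For the two bottleneck objectives we can also drop every assumption on the bounds.

**Theorem 3.** *For every $\epsilon\in(0,1)$, LUkS and LUkC with arbitrary bounds have a polynomial time $O(1/\epsilon^3)$-approximation with violation $1+\epsilon$.*

| Problem | Bounds | Earlier violation | This paper |
|---|---|---|---|
| LUkM | either bound uniform | $2+\epsilon$ [9] | $1+\epsilon$ |
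| LUFL | either bound uniform | $2$ [9] | $1+\epsilon$ |
| LUkFL | uniform upper bound | $3+\epsilon$ [9] | $1+\epsilon$ |
| LUkFL | uniform lower bound | – | $1+\epsilon$ |
| LUkS, LUkC | uniform upper bound | $2$ [9] | $1$ |
| LUkS, LUkC | arbitrary | – | $1+\epsilon$ |

*Table 1: Violation in constant factor approximations that respect the lower bounds and $k$.*

### 1.1 Related Work

With upper bounds only, the results we use are those of An et al. [2], Demirci and Li [5], and Dai and Li [4], stated above. With lower bounds only, Ahmadian and Swamy [1] gave a $3$-approximation for LkS, and Svitkina [16] gave the first true constant factor approximation for uniform LFL. Li [13] gave a polynomial time $4000$-approximation for LFL with arbitrary lower bounds and opening costs. We use it as a subroutine.

With both bounds, Friggstad et al. [7] approximated LUFL while violating both of them. Grover et al. [8] respected uniform lower bounds and violated uniform upper bounds by a factor $5/2$. The framework of [9] came next, and Dabas et al. [3] revisited the combination approach for $k$-median. For a uniform lower bound, Ding et al. [6] and Rösner and Schmidt [15] gave true approximations for LUkS and LUkC. Their constants are better than ours in that case.

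### 1.2 High Level Idea

As in [9], we start from separate lower bounded and upper bounded solutions. Let $M=\max_i L_i$. Filling nearby facilities one after another leaves a remainder of fewer than $M$ clients, and this remainder causes the extra $+1$ in [9].

For the sum objectives, a remainder is harmless near a facility with lower bound at most $\epsilon M$, or near $M/\epsilon$ other clients. The rest of the instance splits into small isolated blocks. For each block we tabulate local solutions, called *bundles*. A bundle may need a few outside clients to reach its lower bounds. We resolve the competition for these clients by treating every bundle as a single facility of a second LFL instance.

Moving the clients onto a preliminary solution follows [16, 13]. Building blocks with Kruskal's algorithm follows [12, 5], and local tables computed on a tree appear in [4]. To handle opening costs we use a radius similar to that of Mettu and Plaxton [14].

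For the bottleneck objectives we use the threshold method [10]. Ding et al. [6] pass remainders up a tree, pass the last remainder back down, and exchange facilities by a matching. We follow this outline. Two further ideas handle non-uniform lower bounds: we root the tree at the smallest lower bound, and we match only a minimal subset of the optimal facilities. Theorem 3 uses ball growing [11].

### 1.3 Organisation of the Paper

Section 2 proves Theorem 1. Sections 3 and 4 prove Theorems 2 and 3. Section 5 lists what remains open.

## 2 Framework for the Sum Objectives

**Problem Definitions.** We are given a set $\mathcal C$ of $n$ clients, a set $\mathcal F$ of facilities, a metric $c$, opening costs $f_i\ge0$, integer bounds $L_i\le U_i$, and an integer $k$. Distinct points may be at distance zero. A solution opens at most $k$ facilities and assigns each client to an open one. The *load* of every open facility $i$ must lie in $[L_i,U_i]$.

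- **LUkFL** minimises the opening costs plus the assignment distances.
- **LUkM** is the case $f\equiv0$, and **LUFL** is the case $k=|\mathcal F|$.
- **LUkS** minimises the largest assignment distance.
- **LUkC** is the case $\mathcal F=\mathcal C$ of LUkS. We regard each point as a facility and a client at distance zero.

We assume that the instance is feasible and, without loss of generality, that $1\le L_i\le n$.

Each client is one unit of demand, which we may split. By integrality of flows, a fractional assignment with loads in $[L_i,b_i]$ can be rounded to an integral one with loads in $[L_i,\lceil b_i\rceil]$. The rounding does not increase the total distance and uses no new client–facility pair. We often build assignments by moving demand. By the triangle inequality, the total distance moved bounds the assignment cost.

The first lemma lets us leave a little demand with other clients.

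**Lemma 1.** *Suppose that some demand has been moved to facilities, giving loads $y_i$, and the rest has been moved to clients, called hosts. Suppose each host has received at most $\epsilon\le1/2$, and the total distance moved is $D$. Then we can compute a fractional assignment with loads in $[y_i,y_i/(1-\epsilon)]$ and cost at most $2D$.*

*Proof.* Let $x_{ij}$ be the amount of $j$'s demand at facility $i$, and $H_{jj'}$ the amount at host $j'$. The column sums of $H$ are at most $\epsilon$. Hence $Q=\sum_{t\ge0}H^t=(I-H)^{-1}$ exists, and its column sums $w_{j'}$ lie in $[1,1/(1-\epsilon)]$.

Let each host forward whatever it receives in the same proportions as its own demand. The result is $x'_{ij}=\sum_{j'}Q_{jj'}x_{ij'}$, which satisfies $\sum_i x'_{ij}=(Q(I-H)\mathbf 1)_j=1$. In total $w_{j'}$ units pass through $j'$, so the contribution of $j'$ to every load and to $D$ is multiplied by $w_{j'}$. ∎

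The main work is the following statement about LUkM.

**Proposition 2.** *Let $I$ be an LUkM instance with compatible bounds and optimal solution $O$, and let $M=\max_iL_i$. Suppose that $1/\epsilon\ge6$ and $\delta=\epsilon M$ are integers. Let $u_i\ge U_i$ be integers, and let $AS_2$ be an assignment to at most $k$ facilities with loads at most $u_i$. In polynomial time we can compute a fractional solution that opens at most $k$ facilities, has loads in $[L_i,(1+6\epsilon)u_i]$, and costs at most $\mathrm{poly}(1/\epsilon)\cdot\Phi$, where $\Phi=\mathrm{Cost}(AS_2)+\mathrm{Cost}(O)$.*

Put $q=1/\epsilon^2$, and write $a\preceq b$ for $a\le\mathrm{poly}(1/\epsilon)\cdot b$. Let $x_i$ and $o_i$ be the loads in $AS_2$ and $O$. A facility with $x_i>0$ is a *token*. Every facility we open will be charged to a distinct token. Note that $L_i\le M\le u_i$ for all $i$.

To *fill* a set of facilities with $t$ units, given a price per unit at each, we go through them in order of increasing price and give each facility $i$ its full $u_i$ units until the units run out. This is the cheapest way to place $t$ units within the bounds $u_i$. At most one facility is left partly filled.

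**Algorithm 1.**

1. Solve the LFL instance obtained from $I$ by dropping the upper bounds and $k$. Call the solution $AS_1$.
2. Use $AS_1$ to form sites and sinks (Section 2.1).
3. Build a second LFL instance $I_3$ on the sites and solve it. Call the solution $AS_3$ (Section 2.2).
4. Combine $AS_2$ and $AS_3$ (Section 2.3).

Both LFL instances are solved with the algorithm of [13].

### 2.1 Sites and sinks

Let $V$ be the set of facilities open in $AS_1$. Move each client to its facility in $AS_1$, called its *home*. This changes the cost of any solution by at most a constant times $\Phi$, so from now on clients are located at their homes. Let $n_v\ge L_v$ be the number of clients with home $v\in V$, and let $n(S)$ be the number with home in a set $S$.

A facility $i$ is *light* if $L_i\le\delta$, and *heavy* otherwise. Let $P$ consist of $V$ and all light facilities. Put $\pi(i)=i$ for $i\in P$. For any other facility $i$, let $\pi(i)$ be a nearest point of $V$.

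If a client with home $v$ is served by $i$, then $c(i,\pi(i))\le c(v,i)$, and so $c(v,\pi(i))\le2c(v,i)$. We call $(v,\pi(i))$ a *trip*. Each client has one trip in $AS_2$ and one in $O$, and

$$\text{total length of all trips}\;+\;\sum_i(x_i+o_i)\,c(i,\pi(i))\;\preceq\;\Phi. \tag{1}$$

A set $S\subseteq P$ is *small* if it contains no light facility and $n(S)<M/\epsilon$. Each point of a small set is home to more than $\delta$ clients, so a small set has fewer than $q$ points.

Run Kruskal's algorithm on $P$. A *block* is a maximal small set among the components that occur during the run. The *sites* are the blocks, together with the remaining points of $P$ as singletons. Each such singleton is light or is home to at least $M/\epsilon$ clients.

Fix a representative $p_S$ in each site $S$. For a block $B$, let $T_B$ be its Kruskal tree, rooted at $p_B$, and let $g_B=c(B,P\setminus B)$. For the other sites put $g_S=0$. If $P$ itself is a block, we take $g_P=\infty$ and $0\cdot\infty=0$.

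**Lemma 3.** *Let $B$ be a block.*

*(a) The path in $T_B$ between $v,v'\in B$ has length at most $q\min\{c(v,v'),g_B\}$.*

*(b) If $B\ne P$, then within distance $qg_B$ of $p_B$ there is a light facility or there are $M/\epsilon$ clients.*

*Proof.* (a) The path has fewer than $q$ edges. By the order in which Kruskal's algorithm examines edges, none is longer than $c(v,v')$ or $g_B$.

(b) The first edge leaving $B$ has length $g_B$. The component it creates is not small, and it is connected by edges of length at most $g_B$. Starting from $B$, add adjacent points of this component one at a time until the set is no longer small. The resulting connected set has at most $q$ points. ∎

Write $c(S,S')$ for $c(p_S,p_{S'})$. For distinct sites and any trip between them, Lemma 3(a) gives

$$\max\{g_S,g_{S'}\}\;\le\; c(S,S')\;\le\;(2q+1)\cdot(\text{length of the trip}). \tag{2}$$

The first inequality holds whether or not such a trip exists.

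We give a *sink* to every site except a block equal to $P$. A light singleton is its own sink. Any other site $S$ with a light facility within $qg_S$ of $p_S$ takes such a facility as its sink.

Each remaining site $S$ has a set $H_S$ of exactly $M/\epsilon$ clients within $qg_S$ of $p_S$. Scan these sites in order of increasing $g_S$. If $H_S$ meets the host set of an existing hub, that hub is the sink of $S$. Otherwise create a *hub* at $p_S$ with host set $H_S$, and make it the sink of $S$. A hub $s$ is not a facility, but we put $L_s=1$.

Thus the sink $s$ of $S$ has $L_s\le\delta$ and $c(p_S,s)\le2qg_S$. If $s$ is a hub, its hosts are within $qg_S$ of $s$. Different hubs have disjoint host sets.

### 2.2 Bundles and the instance $I_3$

For a block $B$, let $\tau_B$ be the number of tokens in $\pi^{-1}(B)$. All facilities in $\pi^{-1}(B)$ are heavy. A *bundle* of $B$ is a vector $\lambda$ of nonnegative integers indexed by $\pi^{-1}(B)$ such that

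- at most $\tau_B$ entries are nonzero;
- each nonzero entry $\lambda_i$ lies in $[L_i,u_i+2\delta]$;
- its *size* $\ell=\sum_i\lambda_i$ satisfies $n(B)-\delta\le\ell\le n$.

Since $n(B)>\delta$, a bundle has a nonzero entry, and so $\ell>\delta$. Let $B_e$ be the set of points below an edge $e$ of $T_B$. The cost of the bundle is

$$\varphi(\lambda)=\sum_i\lambda_i\,c(i,\pi(i))+\sum_{e\in T_B}c(e)\,\Big|n(B_e)-\sum_{i:\,\pi(i)\in B_e}\lambda_i\Big|+|\ell-n(B)|\,g_B .$$

The first two terms are the cost of a flow that delivers $\lambda_i$ units to each $i$. Its supplies are $n_v$ at each $v\in B$ and a further $\ell-n(B)$, possibly negative, at $p_B$.

A cheapest bundle of each size can be found by dynamic programming. Hang each facility $i$ as a leaf below $\pi(i)$ in $T_B$. The state of a subtree is its number of nonzero entries and its total load.

The LFL instance $I_3$ places each client at the representative of its home site. Its facilities, called *options*, are also located at the representatives:

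- A site $S$ with sink $s$ has a *sink option*, with lower bound $L_s$ and opening cost $Mg_S$.
- A block has one option for the cheapest bundle $\lambda$ of each size $\ell$, with lower bound $\ell$ and opening cost $\varphi(\lambda)$, provided this cost is finite.

**Lemma 4.** *$I_3$ has a solution of cost $\preceq\Phi$.*

*Proof.* Send each client to the site where its trip in $O$ ends. By (1) and (2), this costs $\preceq\Phi$. We must open a suitable option at every site that receives a client.

Call a block *quiet* if at most $\delta/2$ trips, counting both $AS_2$ and $O$, have exactly one end in it. At each receiving site other than a quiet block, open the sink option. Its lower bound is met, because the site receives the whole load in $O$ of a heavy facility or of its own sink. For a block $B$ that is not quiet, $Mg_B$ is at most $2/\epsilon$ times the total length of the trips with exactly one end in $B$. So these options cost $\preceq\Phi$ in total.

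Let $B$ be quiet. We construct a bundle whose size is the number of clients that $B$ receives. Join two points of $B$ if more than $\delta/q^2$ trips run between them, and call the connected components *pieces*. At most $\delta/2$ trips run between different pieces of $B$. Hence at most $\delta$ trips have exactly one end in a given piece $K$.

Let $o_K$ and $x_K$ be the total loads of $O$ and $AS_2$ on $\pi^{-1}(K)$. Then

$$|o_K-n(K)|+|x_K-n(K)|\le\delta .$$

Since $n(K)>\delta$, both loads are positive. Let $t\ge1$ be the number of tokens in $\pi^{-1}(K)$. We place $o_K$ units on at most $t$ facilities of $\pi^{-1}(K)$.

*Case 1: $o_K\le tM$.* If $O$ opens at most $t$ facilities there, keep their loads. Otherwise keep any $t$ of them and give them the load of the others, so that $o_i\le\lambda_i\le\max\{M,o_i\}$. This is possible because $o_K\le tM$. As $o_i>\delta$, we have $\lambda_i\le o_i/\epsilon$.

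*Case 2: $o_K>tM$.* Fill the $t$ tokens with $x_K$ units at prices $c(i,\pi(i))$. This costs at most $\sum_{i\in\pi^{-1}(K)}x_ic(i,\pi(i))$. If the last token used has at most $\delta$ units, discard it. It is not the only one used, since $x_K>M-\delta>\delta$.

The remaining used tokens have loads $y_i>\delta$, with $\sum_i y_i\ge o_K-2\delta$. There are at most $t$ of them and $tM<o_K$. So we can choose integers $\lambda_i\in[M,\max\{M,y_i\}+2\delta]$ for them with sum $o_K$. These satisfy $\lambda_i\le(1/\epsilon+2)y_i$.

Taken over all pieces, the values $\lambda_i$ form a bundle of the required size. In both cases, the first term of $\varphi(\lambda)$ is $\preceq\sum_{i\in\pi^{-1}(B)}(x_i+o_i)c(i,\pi(i))$. The third term is at most the total length of the trips with exactly one end in $B$.

To bound the second term we give a flow in $T_B$. Route each trip of $O$ inside $B$ along the tree. Do the same for each trip of $O$ with one end in $B$, after replacing its outside end by $p_B$. By Lemma 3(a), each route is at most $q$ times as long as its trip. This flow delivers $o_i$ units to $\pi(i)$ for each $i$.

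It remains to move at most $o_K\le2q\delta$ units inside each piece $K$, which costs at most $2q^2\delta\cdot\mathrm{diam}(K)$ in the tree. By the definition of pieces, $\delta\cdot\mathrm{diam}(K)$ is at most $q^2$ times the total length of the trips inside $K$.

Each trip is charged by at most two blocks, so (1) completes the proof. ∎

### 2.3 Combining solutions $AS_2$ and $AS_3$

By Lemma 4, $\mathrm{Cost}(AS_3)\preceq\Phi$. Options at the same site are co-located and have no upper bounds, so we may assume that at most one is open per site. A site with an open option is *open*.

Attach each token $i$ to an open site $a(i)$. This is the site containing $\pi(i)$ if that site is open, and the open site nearest to it otherwise. For a client $j$ served by token $i$ in $AS_2$, let

- $h(j)$ be its home site;
- $e(j)$ be the site containing $\pi(i)$;
- $a(j)=a(i)$;
- $z(j)$ be the site serving it in $AS_3$.

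We have $c(e(j),a(j))\le c(e(j),z(j))\le c(e(j),h(j))+c(h(j),z(j))$. Together with (1), (2) and the cost of $AS_3$, this gives

$$\sum_j\big[c(h(j),e(j))+c(e(j),a(j))+c(h(j),a(j))+c(h(j),z(j))\big]\preceq\Phi. \tag{3}$$

A block $B$ is *good* if $AS_3$ opens a bundle at $B$ and at most $\delta$ clients have $a(j)=B\ne h(j)$. All other sites are *ordinary*.

**Lemma 5.** *(a) $\sum_{S\text{ ordinary}}Mg_S\preceq\Phi$. (b) $\sum_{i:\,a(i)\text{ ordinary}}x_i\,c(i,p_{a(i)})\preceq\Phi$.*

*Proof.* (a) Only blocks contribute. If the sink option of $B$ is open, $AS_3$ pays $Mg_B$. If $B$ is not open, more than $\delta$ clients have $h(j)=B\ne z(j)$. Otherwise more than $\delta$ clients have $a(j)=B\ne h(j)$. In the last two cases each such client contributes at least $g_B$ to (3), and no term is charged twice.

(b) Let $S$ be the site containing $\pi(i)$. It is ordinary, because a good block keeps its own tokens. We have
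$$c(i,p_{a(i)})\le c(i,\pi(i))+qg_S+c(S,a(i)).$$
The first and last terms are covered by (1) and (3). The middle term is paid once for each client with $e(j)=S$, and it is nonzero only if $S$ is a block. Fewer than $M/\epsilon$ of these clients have their home in $S$, and (a) covers them. Each of the others has a trip of length at least $g_S$. ∎

**Forming groups.** Each good block is a *group*, whose *quota* is the size of its bundle. The open ordinary sites with a common sink $s$ form one group, called the *family* of $s$, with quota $L_s$. Discard the families that have no attached token. In $AS_3$, the sites of each group serve at least its quota. Here we use that every bundle has size greater than $\delta\ge L_s$.

Initially put each client $j$ at site $a(j)$. While some group holds fewer clients than its quota, take a client $j$ that is outside the group but has $z(j)$ in it, and *pull* $j$ to $z(j)$.

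A client is pulled at most once, so the process ends with all quotas met. A group that has ever pulled ends with exactly its quota, since it grows only while below the quota. Any other group holds a subset of its initial clients.

A client that stays in its own good block remains at its home. Move every other client to the representative of its final site. By (3) this costs $\preceq\Phi$, apart from a first step of length at most $qg_{h(j)}$ from the home to $p_{h(j)}$. Lemma 5(a) pays for this step when $h(j)$ is ordinary, since a block is home to fewer than $M/\epsilon$ clients. When $j$ leaves a good block, (2) and (3) pay for it.

**Processing a good block.** Let $B$ have bundle $\lambda$ of size $\ell$, and let it hold $t$ clients. Then
$$\ell\le t\le\max\{\ell,\,n(B)+\delta\}\le\ell+2\delta .$$
Open the facilities of the bundle with loads $\lambda_i$, and add $t-\ell$ to one of them, say $i_0$. All these loads lie in $[L_i,u_i+4\delta]$.

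To realise the loads, take the flow that defines $\varphi(\lambda)$. Add one unit from $p_B$ to the home of each client that left $B$, and $t-\ell$ units from $p_B$ to $i_0$. The net supplies of this flow are exactly the clients that $B$ holds.

Let $w_B$ be the number of clients that left $B$ or entered it from another home site. Then $t-\ell\le w_B+|n(B)-\ell|$, and also $t-\ell\le2\delta<2\lambda_{i_0}$. So the flow costs $\preceq\varphi(\lambda)+w_Bg_B$. By the cost of $AS_3$, (2) and (3), the sum over all good blocks is $\preceq\Phi$.

**Processing a family.** Consider the family of a sink $s$. We open some of its tokens and leave a *remainder* of $b\le M$ clients at $s$.

If the family has pulled, it holds exactly $L_s\le\delta$ clients. Move them all to $s$ as the remainder, and open no token.

Otherwise each of its sites $S$ holds at most $\sum_{i:\,a(i)=S}x_i$ clients. Call a token *short* if its load is positive but less than $\max\{L_i,\delta\}$. A full token is never short. We proceed in three steps.

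1. At each site $S$, fill the attached tokens with the clients held at $S$, at prices $c(p_S,i)$. At most one token per site is short.
2. Move the clients of the short tokens to $s$. Fill these same tokens again with these clients, at prices $c(s,i)$. At most one token, called $i^*$, is now short.
3. Open all tokens with positive load except $i^*$. The clients of $i^*$, if it exists, stay at $s$ as the remainder.

Over all families, step 1 costs $\preceq\Phi$ by Lemma 5(b). In step 2, the short token of $S$ has fewer than $M$ clients, and $c(s,i)\le c(p_S,i)+2qg_S$. Filling again is no more expensive than returning these clients to their tokens. So Lemma 5 covers step 2, and it also covers the families that pulled. Every opened token has load in $[\max\{L_i,\delta\},u_i]$.

**Placing the remainders.** After all families are processed, place each nonempty remainder by one of the following rules.

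- **R1: $s$ is a hub.** Spread the remainder evenly over the hosts of $s$. Each host receives at most $\epsilon$.
- **R2: $s$ is a closed facility and $b\ge L_s$.** Open $s$ with load $b$.
- **R3: $s$ is a closed facility and $b<L_s$.** The family holds at least $L_s$ clients, so it has opened some token $i$. Add the $b<\delta$ clients to $i$.
- **R4: $s$ is already open, with load $y$.** If $b\le\delta$ or $y+b\le M+\delta$, add the remainder to $s$. Otherwise open $i^*$ with $M$ of these $y+b$ clients and leave the rest at $s$.

In the last case of R4 we have $b>\delta$. Hence $i^*$ exists, and it is heavy because $\delta<b<\max\{L_{i^*},\delta\}$. So $i^*$ is not a sink and is still closed. The load left at $s$ is more than $\delta\ge L_s$ and at most $y$.

R1 costs at most $Mqg_S$ for any site $S$ of the family. In R3, token $i$ was filled with at least $\delta$ clients, so $b\,c(s,i)$ is at most the cost of that filling plus $2q\delta g_{a(i)}$. R4 costs at most $Mc(s,i^*)\le b\,c(s,i^*)/\epsilon$ when it opens $i^*$, and $b\,c(s,i^*)$ was counted in step 2. The total is $\preceq\Phi$.

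**Proof of Proposition 2.** No facility is opened twice. The facilities of a good block are heavy, so they are not sinks, and they are not attached to any family. Different families have different tokens and different sinks, and R4 handles a sink that was opened as a token.

A good block $B$ opens at most $\tau_B$ facilities. A family with a nonempty remainder has a token that it left closed, and this token accounts for the one facility it may open in R2 or R4. So at most $k$ facilities are open.

Every open facility meets its lower bound. A facility outside the bundles is increased at most once by R3 and at most once by R4, so its load is at most $u_i+2\delta$. Thus all loads are at most $u_i+4\delta\le(1+4\epsilon)u_i$.

Finally, apply Lemma 1 to the demand placed by R1. No load decreases, and $(1+4\epsilon)/(1-\epsilon)\le1+6\epsilon$. The cost is $\preceq\Phi$. ∎

### 2.4 Adding opening costs

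**Lemma 6.** *Let $0<\epsilon\le 1/2$. From an LUkFL instance $I$ we can construct an LUkM instance $I'$ with the same bounds, the same $k$, and optimum at most three times that of $I$. A fractional solution of $I'$ with cost $D$ and loads $y_i$ yields a fractional solution of $I$ with cost $O(D/\epsilon)$. It opens a subset of the same facilities, with loads in $[y_i,(y_i+\epsilon U_i)/(1-\epsilon)]$.*

*Proof.* Let $\rho_i(m)$ be the distance from $i$ to its $m$-th nearest client, and put
$$r_i=\min_{1\le m\le\min\{U_i,n\}}\big(f_i/m+\rho_i(m)\big).$$
Let $m_i$ attain the minimum, and let $A_i$ be the $m_i$ clients nearest to $i$. Obtain $I'$ by dropping the opening costs and moving each facility $i$ to the end of a new edge of length $r_i$.

Suppose $i$ serves $t$ clients in an optimal solution of $I$. At least $t/2$ of them are at distance at least $\rho_i(\lceil t/2\rceil)$. Taking $m=\lceil t/2\rceil$ shows that $tr_i$ is at most twice the opening and assignment cost of $i$. This bounds the optimum of $I'$.

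Given a solution of $I'$, move the demand to its facilities in the original metric. Note that $\sum_iy_ir_i\le D$. Give each client a *pocket* that can hold $\epsilon$ demand, and scan the open facilities in order of decreasing $r_i$:

- If the pockets of $A_i$ have total free room at least $y_i$, close $i$ and move its demand into them.
- Otherwise keep $i$ open and empty these pockets into $i$. This adds at most $\epsilon m_i\le\epsilon U_i$ to its load.

Demand that starts at facility $i$ moves at most twice, each time by at most $r_i$. A kept facility $i$ holds more than $\epsilon m_i$ demand. All of it started at facilities of radius at least $r_i$, and none of it moves again. Since $f_i\le m_ir_i$, the opening costs sum to at most $\sum_iy_ir_i/\epsilon$. Apply Lemma 1 to the demand left in the pockets. ∎

**Proof of Theorem 1.** We may assume that $N=1/\epsilon\ge6$ is an integer. Construct $I'$ by Lemma 6. Replace every client by $N$ co-located copies and multiply all bounds by $N$. The bounds remain compatible, $\epsilon M$ becomes an integer, and the optimum grows by a factor of at most $N$.

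Run the given UkM algorithm on this instance without its lower bounds. It returns a solution $AS_2$ with loads at most $u_i=\lceil\beta NU_i\rceil\le(1+\epsilon)\beta NU_i$. Apply Proposition 2, divide the assignment by $N$, and apply Lemma 6.

The result opens at most $k$ facilities, has loads in $[L_i,(1+O(\epsilon))\beta U_i]$, and costs at most $\alpha\cdot\mathrm{poly}(1/\epsilon)$ times the optimum. Round it to an integral assignment and rescale $\epsilon$. ∎

## 3 Removing the Extra Violation for $k$-Supplier and $k$-Center

The *radius* of an assignment is its largest distance. We try every client–facility distance as the optimal radius and keep the best valid output. In this section and the next, we analyse the correct guess and express distances as multiples of it.

Let $\Gamma_i(t)$ be the set of clients within distance $t$ of $i$, and put $\Gamma_i=\Gamma_i(1)$. Delete every facility with $|\Gamma_i|<L_i$, since the optimum cannot open it.

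Join each facility $i$ to the clients of $\Gamma_i$. Each optimal cluster lies in one component of this bipartite graph, so we treat the components separately. Fix a component with $n$ clients and $k^*$ optimal clusters. Run the UkS algorithm on it with limits $1,2,\dots$ until it returns a solution $AS_2$ of radius at most $\alpha$. Then $AS_2$ opens at most $k^*$ facilities, with loads at most $u_i=\lceil\beta U_i\rceil$. We will open no more facilities than $AS_2$ does.

Let $s$ be a facility with the smallest lower bound $\mu=L_s$ in the component, and let $M=\max_iL_i$. Thus $\mu\le L_i\le M\le u_i$ for all $i$ in the component. We first show that $\mu$ units of load can be moved anywhere.

**Lemma 7.** *Consider an assignment of all $n$ clients with radius $\rho$ and loads $y_i$. Let $y'$ be a nonnegative integer vector with $\sum_iy'_i=n$ and $\sum_i\max\{y'_i-y_i,0\}\le\mu$. Then we can compute an assignment with loads $y'$ and radius at most $\rho+4$.*

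*Proof.* By Hall's theorem, it suffices to show that the facilities within $\rho+4$ of any nonempty client set $A$ have total $y'$-load at least $|A|$. This is clear if every facility is adjacent to $A$.

Otherwise, by connectivity, some facility $i$ is not adjacent to $A$ but is three edges away from it. The set $A\cup\Gamma_i$ has at least $|A|+\mu$ clients, all within distance $4$ of $A$. The facilities serving them are within $\rho+4$ of $A$ and have total $y$-load at least $|A|+\mu$. Passing from $y$ to $y'$ lowers this total by at most $\mu$. ∎

**Lemma 8.** *We can compute an assignment of radius at most $\rho_0=8\alpha+13$ to at most $k^*$ facilities, with loads at most $u_i$, in which every open facility other than $s$ meets its lower bound.*

*Proof.* Choose a maximal set of facilities, called *centers*, that contains $s$ and has pairwise distances greater than $2\alpha+2$. Attach each open facility of $AS_2$, with its clients, to a nearest center. All of $\Gamma_v$ is attached to center $v$, because the facilities serving it are within $\alpha+1$ of $v$.

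Every facility is within $2\alpha+2$ of a center, and two facilities with a common neighbour are within $2$ of each other. So the centers have a spanning tree with edges of length at most $4\alpha+6$. Root it at $s$ and process it from the leaves up.

The *pool* of $v$ consists of the facilities and clients attached to $v$, together with those passed up by its children. The total capacity of a pool will always be at least its number of clients. Fill the facilities of the pool in any order, putting $v$ last if it belongs to the pool. If a facility other than $v$ ends with a positive load below $M$, then $v$ is unused, and we give that load to $v$ instead.

Now every used facility $i\ne v$ has load in $[M,u_i]$, and $v$ has load at most $u_v$. The number of used facilities is at most the number in the pool.

If $v\ne s$ and its load is positive but below $L_v$, choose its clients from $\Gamma_v$ and pass them to the parent's pool, together with the facility $v$. This preserves the capacity condition. Open every other used facility, distributing the remaining clients of the pool arbitrarily according to the chosen loads.

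The number of facilities never increases. The clients of the pool of $v$ are within $4\alpha+7$ of $v$, and its facilities are within $4\alpha+6$ of $v$. This gives the radius. ∎

**Proof of Theorem 2.** Take the assignment of Lemma 8, with loads $y_i$, and put $b=y_s$. We are done unless $0<b<\mu$. Let $S$ be the set of open facilities other than $s$, and let $m=|S|$. Then $m+1\le k^*$.

*Case 1: $\sum_{i\in S}u_i\ge n$.* Use Lemma 7 to move the $b$ units at $s$ into spare capacity of $S$, and close $s$.

*Case 2: $\sum_{i\in S}L_i\le n-\mu$.* The loads on $S$ exceed their lower bounds by at least $\mu-b$ in total. Use Lemma 7 to move $\mu-b$ of these surplus units to $s$.

*Case 3: neither holds.* Then
$$mM\le\sum_{i\in S}u_i<n<\mu+\sum_{i\in S}L_i\le mM+\mu ,$$
so $b'=n-mM$ satisfies $0<b'<\mu$.

We change the loads to $M$ on each facility of $S$ and $b'$ on $s$. The total increase on $S$ is at most $\sum_{i\in S}(u_i-y_i)<b$. The increase at $s$ is $\max\{b'-b,0\}$. The sum is below $\mu$, so Lemma 7 applies. We obtain clusters $D_1,\dots,D_m$ of exactly $M$ clients each, served by $S$ with radius at most $\rho_0+4$.

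Say that a facility $i\ne s$ *fits* $D_t$ if it currently serves $D_t$ or if $\Gamma_i$ meets $D_t$.

**Claim.** *There are $m$ distinct facilities, one fitting each cluster, whose lower bounds sum to at most $n-\mu$.*

*Proof of the claim.* Put $d_i=M-L_i\in[0,M-\mu]$, and $d(Y)=\sum_{i\in Y}d_i$. For a set of $m$ facilities, the required inequality says that its $d$-value is at least $\mu-b'$.

Take $m+1$ facilities opened by the optimum in this component. Their lower bounds sum to at most $n$. Remove $s$ if it is among them, and remove any one of them otherwise. The remaining $m$ facilities have $d$-value at least $\mu-b'>0$. Let $O'$ be a minimal subset of them with $d(O')\ge\mu-b'$. By minimality,
$$d(O')<(\mu-b')+(M-\mu)=M-b' .$$

For a nonempty $Y\subseteq O'$, the optimal clusters of $Y$ contain at least $|Y|M-d(Y)>(|Y|-1)M+b'$ clients. Only $b'$ clients lie outside $D_1,\dots,D_m$, so these optimal clusters meet at least $|Y|$ of the sets $D_t$. By Hall's theorem, $O'$ can be matched to clusters that its members fit.

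The sets of facilities that can be so matched form a transversal matroid. Its rank is $m$, as $S$ shows. Hence $O'$ extends to such a set of size $m$, whose $d$-value is at least $d(O')$. This proves the claim.

A minimum weight matching finds facilities as in the claim. Open them in place of $S$, and give each its cluster. Their loads are $M\in[L_i,u_i]$, and the radius is at most $2(\rho_0+4)+1$. Now Case 2 applies, with $b'$ in place of $b$. The final radius is at most $2\rho_0+13=16\alpha+39$. ∎

## 4 Arbitrary Bounds for $k$-Supplier and $k$-Center

We guess the radius and delete facilities as in Section 3, but we do not split the instance into components. Assume that $N=1/\epsilon$ is an integer, and put $K=N+1$ and $R=8K^3+1$. A facility $i$ is *free* if $|\Gamma_i(R)|\ge KL_i$. We first cut out the neighbourhoods of the facilities that are not free.

While there is a non-free facility $v$ with $\Gamma_v$ disjoint from all balls chosen so far, do the following. The $K^3$ *rings* $\Gamma_v(t+2)\setminus\Gamma_v(t-2)$, for $t=3,7,\dots,4K^3-1$, are disjoint subsets of $\Gamma_v(R)$. Choose a value $t=t_v$ whose ring has fewer than $L_v/K^2$ clients, and choose the ball $\Gamma_v(t_v)$. The *part* $D_v$ is this ball minus the earlier balls. It contains $\Gamma_v$, so $|D_v|\ge L_v$.

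A facility $i$ is *interior* to $D_v$ if $\Gamma_i\subseteq D_v$. The parts are disjoint, so a facility is interior to at most one of them.

**Lemma 9.** *(a) Every non-free facility is interior to some part.*

*(b) In the optimum, fewer than $|D_v|/K$ clients of $D_v$ are served by facilities that are not interior to $D_v$.*

*Proof.* Say that $i$ *straddles* the ball of $v$ if $\Gamma_i$ has clients both inside and outside it. In that case $\Gamma_i$ lies in the chosen ring of $v$, so $L_i<L_v/K^2$. Also $\Gamma_i(R)\supseteq\Gamma_v$. Hence a straddling facility is free.

(a) If $i$ is not free, then $\Gamma_i$ meets some ball. It lies inside the first ball that it meets, and therefore inside the corresponding part.

(b) The facility serving such a client straddles the ball of some $v'$, which is either $v$ or an earlier facility. The client lies in the ring of $v'$, so $c(v,v')\le t_v+t_{v'}+2\le R-1$. The sets $\Gamma_{v'}$ of these facilities $v'$ are thus disjoint subsets of $\Gamma_v(R)$, which gives $\sum_{v'}L_{v'}<KL_v$. Together their rings contain fewer than $L_v/K\le|D_v|/K$ clients. ∎

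**Proof of Theorem 3.** For each part, use knapsack dynamic programming to find a smallest set $F_v$ of interior facilities with
$$\sum_{i\in F_v}L_i\le|D_v|\le(1+\epsilon)\sum_{i\in F_v}U_i .$$
The optimal facilities interior to $D_v$ form such a set, by Lemma 9(b) and $K/(K-1)=1+\epsilon$. Assign $D_v$ fractionally to $F_v$, with loads in $[L_i,(1+\epsilon)U_i]$. All these distances are at most $R$.

Let $D_0$ be the set of clients in no part, and let $F_0$ be the set of facilities interior to no part. The optimum serves $D_0$ using at most $k-\sum_v|F_v|$ facilities, all from $F_0$. The algorithm of [2] therefore serves $D_0$ from $F_0$ within this limit, with radius at most $11$ and no violation. All facilities in $F_0$ are free by Lemma 9(a).

Close each facility of this solution that misses its lower bound, and call its clients *orphans*. While one of these closed facilities $i$ has at least $L_i$ orphans within distance $2R+11$, reopen it with exactly $L_i$ of them, taking its own remaining orphans first.

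Each orphan $j$ left at the end comes from a facility $i(j)$ that is still closed. Since $i(j)$ is free, $\Gamma_{i(j)}(R)$ contains at least $NL_{i(j)}$ clients that are not orphans. Spread $j$ evenly over them. Serve the demand that a host receives in the same proportions as the host's own demand.

Consider a host. Among the orphans sending to it, let $j$ have the smallest $L_{i(j)}$. All these orphans lie within $2R+11$ of $i(j)$, so there are fewer than $L_{i(j)}$ of them. Each sends at most $1/(NL_{i(j)})$. The host therefore receives at most $\epsilon$.

At most $k$ facilities are open, their loads lie in $[L_i,(1+\epsilon)^2U_i]$, and every distance used is at most $3R+22=O(1/\epsilon^3)$. Round the assignment and rescale $\epsilon$. ∎

## 5 Conclusion and Future Work

When the bounds are compatible, and in particular when one of them is uniform, enforcing the lower bounds increases the violation by only a factor $1+\epsilon$ for the sum objectives. For the bottleneck objectives it does not increase the violation at all. The bottleneck objectives also admit violation $1+\epsilon$ with arbitrary bounds. We have not optimised the approximation factors.

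**Future Work.** We do not remove the $\epsilon$ in Theorem 1. Removing it from Corollary 1 for LUkM would include a true constant factor approximation for UkM. We also leave open whether Theorem 1 holds for arbitrary bounds, and whether the violation in Theorem 3 can be avoided.
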